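\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{The Least Achievable Regret of Collaborative Bandit Learning over a Given Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ agents on a social network who play the same $K$-armed stochastic bandit for $n$ rounds, and who see only their own and their neighbours' actions and rewards. Kolla, Jagannathan and Gopalan asked for the least regret achievable on a given network in this model. We answer their question in the minimax sense, for every network and every horizon, up to factors polylogarithmic in $mnK$. In fact we determine all achievable vectors of individual regrets. They are the vectors that satisfy a volume condition and a vertex-cut condition in every ball of the graph. The cut condition reflects an obstacle that disappears under free message passing: a hub can observe much more exploration than it can direct. On a star with $n\le K\le m$, the least regret of the network is $\tilde\Theta(m+m^{2/3}K^{1/3}\sqrt n)$, against $\tilde\Theta(m+\sqrt{mKn})$ with messages. On any network, messages reduce the regret by a factor of at most $\tilde O(K^{1/6})$, and a star attains this factor. The characterisation also covers every intermediate message size.
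\end{abstract}

\section{Introduction}
We study the collaborative learning model of Kolla, Jagannathan and Gopalan~\cite{Kolla}. The nodes of a graph are agents who face a common stochastic Multi-Armed Bandit (MAB) problem. In each round every agent plays an arm, and its neighbours see the arm and the reward. Nothing else is exchanged. Information can therefore travel more than one hop only through the choice of arms, and each such choice may incur regret.

Think of a large population choosing from a large catalogue of products or routes. No individual has time to try everything, although the population does. How much of this collective capacity is usable should depend on who observes whom.

It was shown in~\cite{Kolla} that natural extensions of single agent policies can waste nearly all of it, and that imitating a dominating set does better. That paper closed by asking for the least regret that any policy can achieve on a given network. It also asked whether optimal policies signal through their actions, and suggested that information-theoretic tools would be needed. We answer these questions for the worst-case regret over a finite horizon.

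\subsection{Our Contributions}
Give each agent $v$ a regret budget $\rho_v$. We define a combinatorial property of the vector $\rho$, called \emph{admissibility}. It requires each ball of the graph to contain enough agents, and to keep enough sampling capacity in its connected components after any set of nodes is deleted.

First, we construct the Team-Survey policy, which meets any admissible budgets up to logarithmic factors (Theorem~\ref{thm:upper}). It divides the arms among connected teams of agents, and signals using two arms that are already known to be nearly optimal.

Second, we prove the converse. The worst-case regrets of any policy whatsoever are admissible up to logarithmic factors (Theorem~\ref{thm:lower}). The minimax regret of every network is thus given by an explicit optimisation problem (Theorem~\ref{thm:minimax}). We solve this problem for the four networks studied in~\cite{Kolla}.

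Third, we determine how much explicit messages can help (Theorem~\ref{thm:value}). With unrestricted messages, each agent's optimal regret is fixed by the growth of the balls around it, and all agents attain their optima together. Without messages the regret can be larger by a factor $\min\{K,\sqrt d\}^{1/6}$, where $d$ is the maximum degree, and up to logarithms by no more. A star is extremal. It has domination number one and diameter two, and its centre sees every sample, yet it can be polynomially worse than the complete graph.

\subsection{Related Work}
Most later work on networked stochastic bandits allows messages. Consensus algorithms~\cite{Landgren,Martinez} attain the centralised regret up to additive terms that depend on the spectrum of the graph. A leader-based algorithm~\cite{WangP} attains the centralised asymptotic constant as $n\to\infty$.

The closest result is due to Barnea, Lancewicki and Mansour~\cite{Barnea}. With messages, they obtain individual regret $\tilde O(\sqrt{Kn/m}+K)$ on every connected graph. They also prove a lower bound $\Omega(\sqrt{Kn/m}+\sqrt K)$ in the worst case over graphs. Our volume condition is the graph-by-graph form of that lower bound. Our upper bound needs no messages, and is matched on each graph. To our knowledge, the cut condition, the description of the achievable budgets and the separation from message passing are new.

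For agents connected to a server, centralised regret is attainable with little communication when $n$ exceeds $m$ and $K$~\cite{WangY}. Our cut condition binds outside that range. Lower bounds are known in terms of the number of communication rounds~\cite{Tao,Karpov} and, for linear bandits, the number of bits needed for sublinear regret~\cite{Salgia}. In our setting the agents interact in every round, and the nodes of a cut may observe everything.

We borrow several ideas. Signalling through arm choices is used in the collision model~\cite{Boursier}. Our tests are successive elimination~\cite{EvenDar}. Centres are selected greedily in the manner of~\cite{Mettu}; see~\cite{BarOn} for centres in adversarial bandits. The lower bound starts from the change of measure of~\cite{Auer}, and uses gaps at many scales, as do~\cite{Tao,Karpov}. The duality between teams and cuts is in the spirit of the relation between toughness and low-degree spanning trees~\cite{Win,Furer}.

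\emph{Organization.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:policy} gives the policy and its regret, and Section~\ref{sec:lower} gives the matching lower bounds. Section~\ref{sec:value} treats the value of messages, and Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

\section{System Model}
\label{sec:model}
There are $K\ge2$ arms. Arm $i$ has an unknown reward distribution on $[0,1]$ with mean $\mu_i$. We write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The agents are the $m$ nodes of an undirected graph $G=(V,E)$, which need not be connected. They know $G$, their own position in it, $K$ and the horizon $n$.

In round $t$, agent $v$ plays an arm $a^v(t)$ and receives a fresh independent reward from it. At the end of the round it sees the actions and rewards of its neighbours. To treat message passing at the same time, we fix a \emph{bandwidth} $b\in\{1,2,\dots,\infty\}$. Along with its action and reward, each agent shows all its neighbours one string of $b-1$ bits of its choice. \emph{The model of~\cite{Kolla} is the case $b=1$}, and $b=\infty$ allows arbitrary messages.

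A policy specifies each agent's behaviour after every possible sequence of observations. Our upper bounds use only private randomness, while our lower bounds also allow shared randomness. The regrets of agent $v$ and of the network are
\[
R^v(n)=\sum_{t=1}^n\Delta_{a^v(t)},\qquad R^G(n)=\sum_{v\in V}R^v(n).
\]
The \emph{minimax regret} $R^*_G$ is the infimum over policies of the supremum of $\E[R^G(n)]$ over reward distributions.

Let $B(v,t)$ be the set of nodes within distance $t$ of $v$. For $S\subseteq B\subseteq V$, let $\mathcal C(B-S)$ be the family of connected components of the graph induced on $B\setminus S$. Put
\[
\Lambda=\lceil\log_2(mnK)\rceil .
\]
The symbols $O$, $\Omega$ and $\Theta$ hide universal constants, and a tilde also hides a fixed power of $\Lambda$.

\section{The Team-Survey Policy}
\label{sec:policy}
A \emph{profile} is a vector $\rho\in[1,\infty)^V$ of regret budgets.

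\textbf{Definition 1} [Capacity] Let the budgets of the agents in a set $C$ be $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$. The capacity of $C$ over $t$ rounds is
\[
W_t(C)=\sum_{j=1}^{|C|}\min\big\{t,\ \rho_{(j)}\sqrt{jt}\big\}.
\]

\textbf{Definition 2} [Admissible profile] A profile $\rho$ is admissible if the following hold for every $v\in V$ and every integer $t$ with $\rho_v<t\le n$, where $B=B(v,t)$.
\begin{align}
&\rho_v^2\,|B|\ge Kt, \tag{A1}\label{A1}\\
&bt\,|S|+\Big(\frac{\rho_v}{t}\Big)^2\sum_{C\in\mathcal C(B-S)}W_t(C)\ge K
\quad\text{for all nonempty }S\subseteq B. \tag{A2}\label{A2}
\end{align}

The profile $\rho\equiv n$ is admissible, and raising budgets preserves admissibility. The network parameter that governs the regret is
\begin{equation}
\label{eq:Gamma}
\Gamma_G=\inf\Big\{\sum_{v\in V}\rho_v:\ \rho\text{ is admissible}\Big\}.
\end{equation}

The policy is easiest to describe in \emph{virtual rounds}. In a virtual round, each agent plays an arm and broadcasts $b$ bits to its neighbours, and it uses only its own rewards and its neighbours' bits. Each agent holds a \emph{certificate} $(\alpha,\theta,a,a')$, made of an accuracy $\alpha$, an estimate $\theta$ of $\mu^*$, and two arms. The certificate is \emph{valid} if
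\[
|\theta-\mu^*|\le\alpha,\qquad \Delta_a,\Delta_{a'}\le4\alpha,\qquad a=a'\ \Rightarrow\ \Delta_a=0 .
\]
A pair $(v,t)$ is \emph{eligible} if $\rho_v<t\le n$ and $\rho_u\ge\rho_v/2$ for all $u\in B(v,t)$. Algorithm~\ref{alg} outlines the policy. Its centres, teams and schedules are computed in advance from $G$ and $\rho$.

\begin{algorithm}[htb]
\caption{Team-Survey}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $G$, $n$ and a profile $\rho$
\STATE {\bfseries Initialization:} every agent holds the valid certificate $(1,0,1,2)$
\STATE {\bfseries Loop:} for each power of two $t=1,2,4,\dots$ up to $n$, run a window of $\Theta(t\Lambda^4)$ virtual rounds:
\STATE - Scan the $v$ with $(v,t)$ eligible by increasing $\rho_v$. Make $v$ a \emph{centre} if $B(v,t)$ is disjoint from the balls of the earlier centres of this window.
\STATE - In the ball of each centre $v$, teams test the arms and give $v$ a certificate of accuracy $\rho_v/t$ (Lemma~\ref{lem:survey}).
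\STATE - Repeat $2t$ times: every agent broadcasts its best certificate, and keeps one with the smallest $\alpha$ that it has seen.
\STATE An agent that is not testing an arm plays the arm $a$ of its certificate.
\STATE Each virtual round is carried out in four real rounds (Lemma~\ref{lem:signal}). Play stops after $n$ real rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $\rho$ be admissible. Under the Team-Survey policy, for all reward distributions on $[0,1]$ and all $v\in V$,
\[
\E[R^v(n)]=O(\Lambda^5\rho_v).
\]
The conclusion remains true if \eqref{A2} is assumed only for eligible pairs.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix A.
\end{IEEEproof}

\emph{Interpretation of Definition 2:} To lose only $\rho_v$ in $t$ rounds, agent $v$ must find an arm within $\eps=\rho_v/t$ of the best. This takes about $\eps^{-2}$ samples of each of the $K$ arms. Condition \eqref{A1} says that the agents within reach draw that many samples.

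Both terms in \eqref{A2} count arms. The nodes of $S$ emit about $bt|S|$ symbols, so they can direct the exploration of about that many arms. For any other arm, each component must find out by itself whether the arm deserves more samples. A team of $j$ agents with $t$ samples each cannot notice a gap of $(jt)^{-1/2}$. Each sample may therefore cost that much, and a budget $\rho$ buys only $\rho\sqrt{jt}$ samples.

The condition is simpler when the budgets are equal. Put $\varphi(x)=\min\{x,x^{3/2}\}$ and $x_C=\rho_v^2|C|/t$. If every budget in $C$ equals $\rho_v$, then the $j$th term of $W_t(C)$ lies between $\sqrt{j/|C|}$ times the last term and the last term. Hence
\begin{equation}
\label{eq:phi}
\tfrac23\,\varphi(x_C)\le(\rho_v/t)^2\,W_t(C)\le\varphi(x_C).
\end{equation}
So a component that can draw only a fraction $x<1$ of the samples that one arm needs is worth $x^{3/2}$ arms.

\emph{Proof sketch:} An agent with a valid certificate can send a bit by playing $a$ or $a'$, at a cost of $O(\alpha)$. A greedy packing splits most of a ball into teams, each large enough to test an arm, such that no node relays for more than $O(bt)$ teams. The overloaded nodes form a set $S$, and the agents cut off by $S$ form small components. These work alone, and only with a probability that their budgets permit. Condition \eqref{A2} for this $S$ shows that the two kinds of teams together cover all the arms.

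\subsection{Application to typical networks}
We evaluate \eqref{eq:Gamma} with $b=1$ for the Fully Connected (FC), circular, star and Fully Disconnected (FD) networks. The calculations are in Appendix C.

\begin{corollary}
\label{cor:fc}
The FC network has $\Gamma_G=\Theta\big(m\min\{n,\ 1+\sqrt{Kn/m}\}\big)$.
\end{corollary}
\begin{corollary}
\label{cor:circ}
The circular network has $\Gamma_G=\Theta\big(m\min\{n,\ \sqrt K+\sqrt{Kn/m}\}\big)$. The upper bound holds, with equal budgets, on every connected network.
\end{corollary}
\begin{corollary}
\label{cor:star}
The star network has
\[
\Gamma_G=\Theta\Big(m\min\Big\{n,\ 1+\sqrt{Kn/m}+(K/m)^{1/3}\sqrt{\min\{n,K\}}\Big\}\Big).
\]
\end{corollary}
\begin{corollary}
\label{cor:fd}
The FD network has $\Gamma_G=\Theta\big(m\min\{n,\ \sqrt{Kn}\}\big)$.
\end{corollary}

Condition \eqref{A1} and Corollary~\ref{cor:circ} show that all connected networks have the same $\Gamma_G$, up to constants, when $n\ge m$. The structure of a connected network matters when the population is large compared with the number of decisions that each member makes.

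\section{Lower Bounds on the Expected Regret}
\label{sec:lower}
The next theorem applies to every policy. It assumes neither consistency nor non-altruism.

\begin{theorem}
\label{thm:lower}
There are a universal constant $c$ and $\Lambda+1$ prior distributions on Bernoulli bandits with the following property. Take any policy on $G$ with bandwidth $b$, and let $r_v$ be the largest of the expected regrets of agent $v$ under these priors. Then the profile $(c\Lambda^3r_v)_{v\in V}$ is admissible.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix B.
\end{IEEEproof}

\emph{Proof sketch:} Under the main prior, about half of the arms have mean $1/2$. The others are decoys, with gaps spread over all scales. For $v$ to do well, a constant fraction of the good arms must be sampled heavily. The components of $B-S$ interact only through what $S$ shows them, and we treat this as a short advice string. At each scale we keep a random subfamily of the components, sparse enough that it cannot cheaply recognise the decoys of that scale. An exponential moment bound, summed over all advice strings, shows that it samples these decoys nearly as often as the good arms. The budgets of its members limit how often that can be.

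In particular, if a policy guarantees $\E[R^v(n)]\le\rho_v$ for all agents and all reward distributions, then $c\Lambda^3\rho$ is admissible. Together with Theorem~\ref{thm:upper}, this identifies the achievable profiles. It also settles the minimax regret of the network.

\begin{theorem}
\label{thm:minimax}
For every network $G$ and all $K$, $n$ and $b$,
\[
\Omega(\Lambda^{-4}\,\Gamma_G)\le R^*_G\le O(\Lambda^5\,\Gamma_G).
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper} summed over $v$. For any policy, Theorem~\ref{thm:lower} gives $\Gamma_G\le c\Lambda^3\sum_vr_v$. Bounding each maximum over the priors by a sum gives $\sum_vr_v\le(\Lambda+1)\sup\E[R^G(n)]$.
\end{IEEEproof}

Corollaries~\ref{cor:fc}--\ref{cor:fd} therefore give the minimax regrets of the four networks, up to logarithmic factors. For a star with $b=1$ and $n\le K\le m$,
\[
R^*_G=\tilde\Theta\big(m+m^{2/3}K^{1/3}\sqrt n\big).
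\]
This is consistent with the order optimality of the Follow Your Leader policy on stars~\cite{Kolla}, which concerns a fixed instance as $n\to\infty$.

\section{The Value of Messages}
\label{sec:value}
Define the \emph{volume profile} by
\[
\Phi_v=\max\Big\{1,\ \max_{1\le t\le n}\min\Big\{t,\sqrt{Kt/|B(v,t)|}\Big\}\Big\}.
\]
A profile satisfies \eqref{A1} exactly when $\rho_v\ge\Phi_v$ for all $v$.

\begin{theorem}
\label{thm:value}
Let all degrees in $G$ be at most $d$, where $d\ge1$, and let $q=\min\{K,\sqrt d\}$.
\begin{itemize}
\item[(i)] For every $b$, every policy and every $v$, the worst-case regret of $v$ is $\tilde\Omega(\Phi_v)$. If $b\ge K$, one policy gives every agent $v$ regret $\tilde O(\Phi_v)$.
\item[(ii)] If $b=1$, one policy gives every agent $v$ regret $\tilde O(q^{1/6}\Phi_v)$.
\item[(iii)] On the star with $m=K^2$ and $n=K$, we have $R^*_G=\tilde\Theta(mK^{1/6})$ for $b=1$, and $R^*_G=\tilde\Theta(m)$ for $b=\infty$.
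\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix C.
\end{IEEEproof}

On networks of bounded degree, watching one's neighbours is thus as good as unrestricted communication, up to logarithmic factors. For example, on a torus of fixed dimension $k$ we have $|B(v,t)|\asymp\min\{t^k,m\}$. For every $b$, the optimal regret of each agent is then $\min\{n,\ K^{1/(k+1)}+\sqrt{Kn/m}\}$ up to logarithmic factors.

\section{Concluding Remarks}
\label{sec:end}
The least regret achievable on a social network is determined by the sizes of its balls and by how those balls break apart when nodes are deleted. Signalling through nearly optimal arms attains it. Unlike \eqref{A1}, condition \eqref{A2} ties the budgets of different agents together. When messages are scarce, what an agent can achieve depends on how much regret the others accept.

Several questions remain. We have not optimised the powers of $\Lambda$. Our policy uses the whole graph and the horizon, and we do not know whether local knowledge suffices. It would also be interesting to find a gap-dependent form of \eqref{A2}, and its analogue for contextual bandits.

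\section*{Appendix A}
We prove Theorem~\ref{thm:upper} through three lemmas. Since \eqref{A2} holds trivially for $b\ge K$, we may assume $b\le K$. An agent testing an arm replaces each reward $X$ by a private Bernoulli$(X)$ draw, which preserves the mean. A \emph{word} is a string of $O(\Lambda)$ bits. Every certificate below fits in a word: $\alpha$ is specified by a pair $(v,t)$, and $\theta$ is a ratio of integers that are polynomially bounded in $mnK$.

\begin{lemma}
\label{lem:signal}
Suppose that in a virtual protocol each agent holds a certificate at the start of every round. The protocol can be simulated with bandwidth $b$, using four real rounds per virtual round, so that the following holds whenever all certificates of the virtual run are valid. An agent with virtual action $i$ and accuracy $\alpha$ incurs regret at most $\Delta_i+12\alpha$ in the four rounds.
\end{lemma}
\begin{IEEEproof}
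The agent plays $i$, then $a$, then $a'$, and finally $a$ or $a'$ according to its first bit. It sends the other $b-1$ bits as a message. If $a\ne a'$, every neighbour can read the first bit.

An agent \emph{retires} at the end of a group of four rounds if it, or a neighbour, played the same arm in the second and third rounds. It then plays one such arm forever. A retired agent also repeats an arm in those two rounds. So if an agent does not retire at the end of a group, all its neighbours were unretired during the group and had $a\ne a'$, and it has read all their bits.

By induction, every unretired agent is in the same state as in the virtual run, and so obeys the stated bound. The arm of a retired agent traces back to a certificate of the virtual run with $a=a'$, so it is optimal.
\end{IEEEproof}

For the next two lemmas, fix an eligible pair $(v,t)$ that satisfies \eqref{A1} and \eqref{A2}. Put $B=B(v,t)$ and $\eps=\rho_v/t<1$. Condition \eqref{A1} reads $\eps^2t|B|\ge K$.

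A \emph{job} $J$ consists of a rooted tree in $G$ with nodes in $B$, a \emph{team} $A_J$ of nodes of this tree, a positive integer $s_J$ and a probability $p_J$. The root is called the \emph{leader}. The job will be run with probability $p_J$, and each team member will then sample one common arm up to $s_J$ times. Put $y_J=\eps^2|A_J|s_J$.

\begin{lemma}
\label{lem:jobs}
There is a family of at most $mt$ jobs with the following properties.
\begin{itemize}
\item[(i)] Every job has $y_J\le4$ and $|A_J|\le2s_J$, and $\sum_Jp_Jy_J\ge K/(4\Lambda)$.
\item[(ii)] Every $u\in B$ has $\sum_{J:u\in A_J}s_J\le2t$ and $\sum_{J:u\in A_J}p_J\sqrt{s_J/|A_J|}\le3\rho_u$.
\item[(iii)] In $O(t\Lambda)$ virtual rounds, and for all jobs at once, each leader can send a word to its team, or learn the sum of word-sized integers held by its team.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Suppose first that $t\eps^2\ge1$. Give each $u\in B$ a total of $\lfloor t\eps^2\rfloor$ jobs with tree and team $\{u\}$, with $s_J=\lceil\eps^{-2}\rceil$ and $p_J=1$. Then $1\le y_J\le2$ and $\sum_Jy_J\ge|B|t\eps^2/2\ge K/2$. The two sums in (ii) are at most $2t$ and $\sqrt2\,t\eps=\sqrt2\rho_v\le3\rho_u$. No communication is needed.

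Now suppose that $t\eps^2<1$, and put $g=\lceil1/(t\eps^2)\rceil=\lceil t/\rho_v^2\rceil$. Then $g\le t$ and $g\le2/(t\eps^2)\le|B|$.

\emph{Finding the cut.} Choose a maximal family of disjoint connected subsets of $B$ of size $g$, and call them \emph{cores}. There is at least one, since $B$ is connected. Call the components of the remaining nodes \emph{fragments}. Each fragment has fewer than $g$ nodes and is adjacent to a core.

The \emph{load} of a core node is the total size of the fragments attached to it, initially zero. Take the fragments in turn. Attach each to an adjacent core node of load below $btg$, if there is one, and otherwise call it \emph{stranded}. Let $S$ be the set of core nodes with final load at least $btg$. Let $U$ be the union of the cores and the attached fragments. Then
\[
bt|S|\le|U|/g\le\eps^2t|U|.
\]
All neighbours in $B$ of a stranded fragment lie in $S$, so it belongs to $\mathcal C(B-S)$. The other components lie in $U$, and they satisfy $W_t(C)\le t|C|$. If $S\ne\emptyset$, condition \eqref{A2} therefore gives
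\begin{equation}
\label{eq:pack}
K\le2\eps^2t|U|+\eps^2\sum_{C\text{ stranded}}W_t(C).
\end{equation}
If $S=\emptyset$, then $U=B$, and \eqref{eq:pack} follows from \eqref{A1}. We now build jobs with pairwise disjoint teams, all with $s_J=t$.

\emph{Teams in $U$.} These jobs have $p_J=1$. At each core node $x$, group the attached fragments greedily into teams with sizes in $[g,2g)$, leaving a remainder of size below $g$. The load of $x$ is below $btg+g$, so there are at most $bt$ such teams. The tree of each spans its fragments and $x$, and is rooted at $x$.

Next, for each core, group its $g$ remainders in the same way. This gives at most $g-1$ teams and leaves fewer than $g$ nodes unused. The core itself is one more team. These jobs, at most $g$ in number, all use one fixed rooted spanning tree of the core, extended into their own fragments.

Each core is larger than its set of unused nodes, so the teams cover at least half of $U$. Their total weight is thus $\sum y_J\ge\eps^2t|U|/2$. Each has $|A_J|<2g\le2t$ and $y_J\le2gt\eps^2\le4$. Also $\sqrt{t/|A_J|}\le t\eps=\rho_v\le2\rho_u$ for every member $u$.

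\emph{Stranded fragments.} For a stranded fragment $C$, choose $h\le|C|$ to maximise $M=h\min\{t,\rho_{(h)}\sqrt{ht}\}$. The $j$th term of $W_t(C)$ is at most $M/j$, so $W_t(C)\le\Lambda M$. Make one job whose tree spans $C$, whose team is the $h$ agents of largest budget, and whose probability is $p_J=\min\{1,\rho_{(h)}\sqrt{h/t}\}$. Then $h<g\le t$, $y_J\le1$ and $p_Jy_J=\eps^2M$. Also $p_J\sqrt{t/h}\le\rho_{(h)}\le\rho_u$ for every member $u$. This proves (ii), and (i) now follows from \eqref{eq:pack}.

\emph{The schedule.} Only core nodes lie in more than one tree. Give each job a start slot in $\{1,\dots,t\}$. Do this so that the jobs sharing the spanning tree of a core get distinct slots, and at most $b$ of the jobs formed at any single core node get the same slot. A node at depth $k$ in the tree of a job transmits for that job $k$ slots after its start.

Each node then serves at most $b+1$ jobs per slot, so $O(\Lambda)$ virtual rounds per slot suffice. All depths are below $2g\le2t$, so $3t$ slots carry a word from every leader to its team. Running the slots backwards, with each node adding up the values of its children, delivers the sums.
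\end{IEEEproof}

\begin{lemma}
\label{lem:survey}
There is a protocol within $B$, lasting $O(t\Lambda^4)$ virtual rounds, and an event $\mathcal E$ of probability at least $1-1/(mn^2)$, with the following property. Suppose that $\mathcal E$ occurs and that $v$ starts with a valid certificate of accuracy at most $2\eps$. Then $v$ obtains a valid certificate of accuracy $\eps$. Moreover, the regret of each $u\in B$ on its test pulls is bounded by a nonnegative random variable of mean $O(\Lambda^{5/2}\rho_u)$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa=c_0\Lambda$ for a large constant $c_0$. Let $\mathcal T$ be a breadth-first tree of $B$ rooted at $v$. Agent $v$ first sends its estimate $\theta$ down $\mathcal T$. By assumption, $|\theta-\mu^*|\le2\eps$.

\emph{Assigning the arms.} Make $\ell=\lceil4\Lambda(2\kappa+4)\rceil$ copies of each job, and give a copy of $J$ the weight $p_Jy_J\le4$. The total weight is at least $K(2\kappa+4)$. List the copies by the position of their leaders in a preorder traversal of $\mathcal T$. Cut $K$ consecutive blocks from this list, each of weight in $[2\kappa,2\kappa+4]$, and discard the rest. The copies in block $i$ test arm $i$.

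\emph{Testing.} The copies run in $\ell$ batches, each containing at most one copy of each job. The leader of a copy of $J$ makes it \emph{active} with probability $p_J$, independently of everything else, and tells the team. An active copy runs in stages, after which each member has made $1,2,4,\dots$ and finally $s_J$ pulls in total. After each stage the leader collects the mean $\hat\mu$ of the $N$ samples that the copy has drawn so far. If
\[
\hat\mu+\sqrt{\kappa/N}<\theta-2\eps,
\]
it \emph{rejects} the arm and tells the team to stop. By Lemma~\ref{lem:jobs}(ii) and (iii), one stage of a whole batch takes $O(t\Lambda)$ virtual rounds. There are $O(\Lambda)$ stages and $O(\Lambda^2)$ batches.

\emph{Collecting the results.} The \emph{score} of an arm is the mean of all samples scheduled for its active copies. If no copy rejects the arm, all these samples have been drawn. The copies whose leaders lie in a given subtree of $\mathcal T$ form an interval of the list. Hence at most two blocks lie partly inside and partly outside this interval.

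Going up $\mathcal T$, each node reports the sample count, the sum and a rejection flag for these two partial blocks. It also reports the two best unrejected arms, with their scores, among the blocks that lie wholly inside its interval. A parent can compute its report from those of its children and from its own copies. A report has $O(1)$ words, so this phase takes $O(t\Lambda)$ virtual rounds.

Agent $v$ takes $a$ to be the best unrejected arm, and $\theta'$ to be its score. It takes $a'$ to be the second best if that arm exists and has score at least $\theta'-2\eps$. Otherwise it takes $a'=a$. The new certificate is $(\eps,\theta',a,a')$. If every arm is rejected, it uses $(\eps,0,1,2)$.

\emph{The event $\mathcal E$.} Regard all scheduled samples as drawn in advance. Let $\mathcal E$ be the event that
\begin{itemize}
\item in every block, the active copies have $\sum y_J\ge\kappa$; and
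\item every stage mean and every score is within $\sqrt{\kappa/N}$ of the true mean, where $N$ is its number of samples.
\end{itemize}
For one block, the first sum has independent terms in $[0,4]$ and mean at least $2\kappa$. By the Chernoff bound, it falls below $\kappa$ with probability at most $e^{-\kappa/16}$. By Hoeffding's inequality, given the activations, each mean fails with probability at most $2e^{-2\kappa}$. There are $O(K+\ell mt\Lambda)$ events in all, so a large $c_0$ gives the claimed probability.

\emph{Validity.} On $\mathcal E$, every score is based on at least $\kappa/\eps^2$ samples, so it is within $\eps$ of the true mean. No optimal arm is rejected, because $\mu^*\ge\theta-2\eps$. Hence $|\theta'-\mu^*|\le\eps$, and both $a$ and $a'$ have mean at least $\theta'-3\eps\ge\mu^*-4\eps$. If $a'=a$, every other unrejected arm has score below $\theta'-2\eps\le\mu^*-\eps$ and is therefore suboptimal. So $a$ is optimal.

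\emph{Cost.} Suppose that a member of an active copy of $J$ pulls arm $i$ a total of $k\ge2$ times. The arm survived a stage with $N\ge k|A_J|/2$ samples, so on $\mathcal E$ we have $\Delta_i\le4\eps+2\sqrt{\kappa/N}$. Thus
\[
k\Delta_i\le4s_J\eps+3\sqrt{\kappa s_J/|A_J|}=O\Big(\sqrt{\kappa s_J/|A_J|}\Big),
\]
where we used $s_J\eps=\sqrt{y_Js_J/|A_J|}$ and $y_J\le4$. The same bound holds for $k=1$, since $|A_J|\le2s_J$. Sum this bound over the active copies whose teams contain $u$. By Lemma~\ref{lem:jobs}(ii), the sum has mean $O(\ell\sqrt\kappa\,\rho_u)=O(\Lambda^{5/2}\rho_u)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
We claim that after window $t$, every agent $v$ has accuracy at most $\rho_v/t$. The initial certificates satisfy this with $t=1/2$. Assume that it holds for $t/2$. If $t\le\rho_v$, the initial accuracy $1$ already suffices. Otherwise there are two cases.

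If $(v,t)$ is not eligible, some $u\in B(v,t)$ has $\rho_u<\rho_v/2$. This agent starts the window with accuracy at most $2\rho_u/t<\rho_v/t$. If $(v,t)$ is eligible, then $B(v,t)$ meets the ball of a centre $u$ with $\rho_u\le\rho_v$, and this centre obtains accuracy $\rho_u/t$. In both cases $u$ is within distance $2t$ of $v$, so the last step of the window proves the claim.

Each centre $v$ therefore starts window $t$ with accuracy at most $2\rho_v/t$, as Lemma~\ref{lem:survey} requires. The balls of one window are disjoint, so their protocols run in parallel. The lemma is used at most $mn$ times. With probability at least $1-1/n$ all its events $\mathcal E$ occur, and then all certificates are valid by induction. The complementary event contributes at most $1\le\rho_u$ to the expected regret of any agent $u$.

Throughout window $t$, agent $u$ has accuracy $\alpha\le2\rho_u/t$. By Lemma~\ref{lem:signal}, each virtual round costs it at most $16\alpha$, apart from its test pulls. The window has $O(t\Lambda^4)$ virtual rounds, so its expected cost is $O(\Lambda^4\rho_u)+O(\Lambda^{5/2}\rho_u)$. There are at most $\Lambda$ windows. The last has $t>n/2$, so together they cover all $n$ real rounds.
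\end{IEEEproof}

\section*{Appendix B}
We prove Theorem~\ref{thm:lower}. All rewards are Bernoulli. Let $L=2\Lambda$. For $N\in\{1,2,4,\dots,2^{L-1}\}$, let $\delta_N=(200\Lambda N)^{-1/2}$. The priors are as follows.
\begin{itemize}
\item Under $\Prob_0$ the means are independent. Each equals $1/2$ with probability $1/2$, and equals $1/2-\delta_N$ with probability $1/(2L)$ for each $N$.
\item For $\eps\in\{2^{-2},\dots,2^{-\Lambda-1}\}$, the prior $\Prob_\eps$ draws the means from $\Prob_0$, and then resets the mean of a uniformly random arm to $1/2+\eps$.
\end{itemize}
The first round under $\Prob_{1/4}$ shows that $r_u\ge1/8$ for every agent $u$. Write $Y_i=\ind\{\mu_i=1/2\}$.

Fix an agent $v$, positive integers $\tau\le t\le n$, and a power of two $\eps\in[1/n,1/4]$. Put $B=B(v,t)$. The \emph{cone} is the set of pairs $(u,s)$ of an agent and a round with $s+\operatorname{dist}(u,v)\le\tau$. Its agents lie in $B$. If $(u,s)$ is in the cone, then so are all earlier rounds of $u$ and of its neighbours. The play inside the cone is therefore determined by the rewards inside it and by the agents' randomness. Let $N_i$ be the number of pulls of arm $i$ in the cone, and put
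\[
H=\E_0\sum_{i=1}^KY_i\min\{1,\eps^2N_i\}.
\]
We bound $H$ from below in Lemma~\ref{lem:wide}, and from above in Lemma~\ref{lem:cut}.

\begin{lemma}
\label{lem:wide}
If $r_v\le\eps\tau/8$, then $H\ge K/1152$.
\end{lemma}
\begin{IEEEproof}
Let $\Prob_0^i$ be $\Prob_0$ conditioned on $Y_i=1$. Let $\Prob_\eps^i$ be $\Prob_\eps$ conditioned on resetting arm $i$. Let $F_i$ be the fraction of the first $\tau$ rounds in which $v$ plays $i$. The regret assumption gives $\frac1K\sum_i\E_\eps^iF_i\ge7/8$. On the other hand,
\[
\frac1K\sum_i\E_0^iF_i=\frac2K\,\E_0\sum_iY_iF_i\le\frac2K(1-2^{-K})\le\frac34 .
\]
Put $x_i=\E_0^i\min\{1,\eps^2N_i\}$. Reveal the pulls of the cone one at a time, in order of rounds, and stop just before pull number $\eps^{-2}+1$ of arm $i$. We have $\operatorname{kl}(\frac12\|\frac12+\eps)=-\frac12\ln(1-4\eps^2)\le\frac83\eps^2$. By the chain rule, the relative entropy of the stopped history under $\Prob_0^i$ with respect to $\Prob_\eps^i$ is at most $\frac83x_i$.

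Apply Pinsker's inequality to the function of this history that equals $F_i$ if $N_i\le\eps^{-2}$, and $1$ otherwise. Since $\Prob_0^i(N_i>\eps^{-2})\le x_i$, we get
\[
\E_\eps^iF_i\le\E_0^iF_i+x_i+\sqrt{4x_i/3}\le\E_0^iF_i+3\sqrt{x_i}.
\]
Averaging over $i$ and using concavity gives $\frac1K\sum_ix_i\ge1/576$. Finally, $H=\frac12\sum_ix_i$.
\end{IEEEproof}

The next lemma concerns a single \emph{sampling procedure}, which makes a bounded number of pulls, one at a time. It chooses each arm, and whether to \emph{mark} the pull, from its past observations and from randomness independent of the bandit.

\begin{lemma}
\label{lem:moment}
Fix $N$, and let $Z_i=\ind\{\mu_i=1/2-\delta_N\}$ and $\lambda=1/(12L)$. For any sampling procedure, let $f_i$ be the number of marked pulls among its first $3N$ pulls of arm $i$, divided by $3N$. Then
\[
\E_0\exp\Big(\sum_{i=1}^Kf_i(\lambda Y_i-Z_i)\Big)\le e .
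\]
\end{lemma}
\begin{IEEEproof}
Write $\delta=\delta_N$. Draw the successive rewards of each arm in advance, and let $\xi_i$ be the first $3N$ rewards of arm $i$. Call $\xi_i$ \emph{typical} if $\Prob_0(\xi_i\mid Z_i=1)\ge e^{-1}\Prob_0(\xi_i\mid Y_i=1)$.

Given $Y_i=1$, the logarithm of this likelihood ratio is a sum of $3N$ independent terms $\ln(1\pm2\delta)$. Each term has range at most $5\delta$, and the sum has mean at least $-8N\delta^2\ge-1/2$. By Hoeffding's inequality,
\[
\Prob_0(\xi_i\text{ is not typical}\mid Y_i=1)\le\exp\Big(-\frac1{150N\delta^2}\Big)\le e^{-\Lambda}\le\frac1K .
\]
Let $y_i=\E_0[Y_i\mid\xi_i]$ and $z_i=\E_0[Z_i\mid\xi_i]$. If $\xi_i$ is typical, then $z_i\ge y_i/(eL)\ge4\lambda y_i$. For any number $f\in[0,1]$, it follows that
\begin{equation}
\label{eq:bet}
\E_0\big[e^{f(\lambda Y_i-Z_i)}\mid\xi_i\big]\le1+f\,(2\lambda y_i-z_i/2)\le h_i,
\qquad h_i:=1+y_i\,\ind\{\xi_i\text{ is not typical}\}.
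\end{equation}
The $h_i$ are independent, and $\E_0h_i\le1+1/K$.

Now condition on all the $\xi_i$ and on the randomness of the procedure. When the procedure asks for pull number $3N+1$ of an arm, \emph{open} that arm by revealing its mean and all its rewards. When the procedure ends, open the remaining arms in order. The index $i$ of the next arm to be opened, and its final value $f_i$, are determined by the arms opened earlier. The arms are conditionally independent. By \eqref{eq:bet}, the product of $e^{f_i(\lambda Y_i-Z_i)}/h_i$ over the opened arms is therefore a supermartingale. The required expectation is at most $\E_0\prod_ih_i\le(1+1/K)^K\le e$.
\end{IEEEproof}

Let $W^r_\tau$ denote the capacity of Definition 1 over $\tau$ rounds, computed with the numbers $r_u$ as budgets.

\begin{lemma}
\label{lem:cut}
If $b<\infty$, then for every nonempty $S\subseteq B$,
\[
H\le O(\Lambda^3)\Big(b\tau|S|+\eps^2\sum_{C\in\mathcal C(B-S)}W^r_\tau(C)\Big).
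\]
\end{lemma}
\begin{IEEEproof}
We work under $\Prob_0$, and count only pulls in the cone. Let $N_{C,i}$ be the number of pulls of arm $i$ by the component $C\in\mathcal C(B-S)$.

\emph{Step 1: splitting into scales.} Define
\[
w_i(N)=\min\Big\{1,\ \eps^2\sum_{C:\,N_{C,i}<N}N_{C,i}\Big\},\qquad
Q_i(N)=|\{C:N_{C,i}\ge N\}|,
\]
\[
I_i(N)=\ind\{w_i(N)<1\}\,\min\{1,\ \eps^2NQ_i(N)\}.
\]
Then $w_i(1)=0$ and $w_i(2N)-w_i(N)\le2I_i(N)$. Also $w_i(\infty)-w_i(\eps^{-2})\le I_i(\eps^{-2})$. The nodes of $S$ pull at most $\tau|S|$ different arms, and every other arm has $\min\{1,\eps^2N_i\}=w_i(\infty)$. Hence
\begin{equation}
\label{eq:scales}
H\le\tau|S|+2\sum_{N=1,2,4,\dots,\eps^{-2}}\E_0\sum_iY_iI_i(N).
\end{equation}
Since $\eps^{-2}\le n^2\le2^{L-1}$, every $N$ in this sum is one of the $L$ scales of the prior. Fix such an $N$, and let $Z_i$ and $\lambda$ be as in Lemma~\ref{lem:moment}.

\emph{Step 2: selecting components.} Select each component with probability $\eta=\eps^2N\le1$, independently of the other components and of the play. Within each component, rank the agents by decreasing $r_u$. Mark the pulls of the agents of rank $j\ge N/(2\tau)$. Each component then makes fewer than $N/2$ unmarked pulls.

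List the pulls of the selected components, one component after another in a fixed order, and within a component in order of rounds. Define $f_i$ from this list as in Lemma~\ref{lem:moment}. We claim that
\begin{equation}
\label{eq:select}
\E_0[f_i\mid\text{the means and the play}]\ge I_i(N)/24 .
\end{equation}
To see this, assume that $w_i(N)<1$. With probability $1-(1-\eta)^{Q_i(N)}\ge I_i(N)/2$, some component with $N_{C,i}\ge N$ is selected. The selected components with $N_{C,i}<N$ pull arm $i$ fewer than $\eta/\eps^2=N$ times in expectation. So with probability at least $1/2$, they pull it at most $2N$ times. These two events involve disjoint sets of components, so they are independent.

Suppose that both occur, and consider the first selected component with $N_{C,i}\ge N$. Its first $N$ pulls of $i$ are among the first $3N$ pulls of $i$ in the list, and at least half of them are marked. Thus $f_i\ge1/6$, which proves \eqref{eq:select}.

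\emph{Step 3: fixing what $S$ shows.} Let $\Pi$ record the actions, rewards and messages of $S$ in the cone. It takes at most $(K2^b)^{\tau|S|}$ values. Realise the reward of agent $u$ in round $s$ as $\ind\{U_{u,s}\le\mu_{a^u(s)}\}$, where the $U_{u,s}$ are independent and uniform on $[0,1]$.

For a fixed value $\pi$, run the selected components one after another, with the same $U_{u,s}$ and the same randomness, but show them $\pi$ in place of $\Pi$. Inside the cone a component observes only itself and $S$. So for each fixed $\pi$ this is a sampling procedure. Let $\Psi_\pi$ be its value of $\sum_if_i(\lambda Y_i-Z_i)$. Lemma~\ref{lem:moment} gives $\E_0e^{\Psi_\pi}\le e$.

On the event $\Pi=\pi$, this run coincides with the true one, by induction on the rounds. So for the true $f_i$, Jensen's inequality gives
\begin{equation}
\label{eq:advice}
\E_0\sum_if_i(\lambda Y_i-Z_i)=\E_0\Psi_\Pi\le\ln\sum_\pi\E_0e^{\Psi_\pi}\le1+2b\Lambda\tau|S| .
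\end{equation}

\emph{Step 4: paying for the decoys.} The event that no arm has mean $1/2$ contributes at most $K2^{-K}\le1$ to $\E_0\sum_if_iZ_i$. Outside this event, a pull of an arm with $Z_i=1$ incurs regret $\delta_N$. So agent $u$ makes at most $\min\{\tau,r_u/\delta_N\}$ such pulls in expectation. If $u$ has rank $j$ and its pulls are marked, then $N\le2j\tau$, and so $1/\delta_N\le20\sqrt{\Lambda j\tau}$. The selection is independent of the play, and therefore
\begin{equation}
\label{eq:decoy}
\E_0\sum_if_iZ_i\le1+\frac{\eta}{3N}\cdot20\sqrt\Lambda\sum_CW^r_\tau(C)\le1+7\sqrt\Lambda\,\eps^2\sum_CW^r_\tau(C).
\end{equation}
Combining \eqref{eq:select}, \eqref{eq:advice} and \eqref{eq:decoy}, and using $|S|\ge1$, we obtain
\[
\E_0\sum_iY_iI_i(N)\le\frac{24}{\lambda}\Big(4b\Lambda\tau|S|+7\sqrt\Lambda\,\eps^2\sum_CW^r_\tau(C)\Big).
\]
Here $1/\lambda=24\Lambda$, and the sum in \eqref{eq:scales} has at most $2\Lambda$ terms. The lemma follows.
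\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:wide} and~\ref{lem:cut}, there is a universal integer $c_1\ge1152$ with the following property. With $D=c_1\Lambda^3$, whenever $r_v\le\eps\tau/8$ and $S\ne\emptyset$,
\begin{equation}
\label{eq:combined}
K\le Db\tau|S|+\eps^2\sum_{C\in\mathcal C(B-S)}D\,W^r_\tau(C).
\end{equation}
For $b=\infty$ this is trivial. Put $\rho_u=64Dr_u\ge1$, and take any $v$ and $t$ with $\rho_v<t\le n$. Let $\tau=\lfloor t/D\rfloor$, so that $\tau\ge t/(2D)>32r_v$. Let $\eps$ be the smallest power of two with $\eps\ge8r_v/\tau$. Then $1/n\le\eps\le1/4$, and $\eps\le16r_v/\tau\le\rho_v/t$.

The cone has at most $\tau|B|$ pulls, so $H\le\eps^2\tau|B|$. Lemma~\ref{lem:wide} gives $K\le1152\,\eps^2\tau|B|\le\rho_v^2|B|/t$, which is \eqref{A1}. Since $D\tau\le t$, we also have
\[
D\min\{\tau,\ r_u\sqrt{j\tau}\}\le\min\{t,\ \rho_u\sqrt{jt}\}.
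\]
Hence $D\,W^r_\tau(C)\le W_t(C)$, and \eqref{eq:combined} gives \eqref{A2}.
\end{IEEEproof}

\section*{Appendix C}
In checking \eqref{A2} for $b=1$, we may assume that $t|S|<K$, and in particular that $t<K$. Recall that $x_C=\rho_v^2|C|/t$. Since $\rho_v<t$, we have $\rho_v^2|S|/t<K$, and hence
\begin{equation}
\label{eq:mass}
\sum_{C\in\mathcal C(B-S)}x_C\ge\rho_v^2|B|/t-K .
\end{equation}

\begin{IEEEproof}[Proof of Corollaries~\ref{cor:fc}--\ref{cor:fd}]
The balls have size $m$ in the FC network, $\min\{2t+1,m\}$ in the circular network, $m$ in the star when $t\ge2$, and $1$ in the FD network. The inequality $\rho_v\ge\Phi_v$ then gives all the lower bounds, except for the last term for the star.

That term is dominated by $\sqrt{Kn/m}$ if $m<K$, so let $m\ge K$. Take an admissible profile with average $\bar\rho$, and an agent $v$ with $\rho_v\le\bar\rho$. Let $t=\min\{n,\lfloor K/2\rfloor\}$. If $\rho_v\ge t$, then $\bar\rho\ge(K/m)^{1/3}\sqrt t$. Otherwise apply \eqref{A2} with $S$ equal to the centre. The components are single leaves, so
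\[
K/2\le(\rho_v/t)^2\sum_u\rho_u\sqrt t\le m\bar\rho^{\,3}t^{-3/2}.
\]
This gives $\bar\rho\ge(K/(2m))^{1/3}\sqrt t$, as required.

For the upper bounds, $\rho\equiv n$ is always admissible. It remains to check the profile whose budgets all equal $\rho$, a large constant times the second entry of the stated minimum. We have $\rho\ge2\Phi_v$. For Corollary~\ref{cor:circ} this holds on every connected network, because $|B(v,t)|\ge\min\{t,m\}$. So $\rho^2|B|/t\ge4K$, and \eqref{eq:mass} gives $\sum_Cx_C\ge\frac34\rho^2|B|/t\ge3K$. By \eqref{eq:phi}, it suffices to show that $\sum_C\varphi(x_C)\ge3K$.

In the FC and FD networks there is at most one component, so this is immediate. In Corollary~\ref{cor:circ}, every component has $x_C\ge\rho^2/t\ge K/t>1$, so $\varphi(x_C)=x_C$. In the star, $B=V$ and $t\le\min\{n,K\}$, so the choice of $\rho$ gives $m\varphi(\rho^2/t)\ge4K$. Since $\varphi(x)/x$ is nondecreasing, $\sum_C\varphi(x_C)\ge\frac34m\varphi(\rho^2/t)\ge3K$.
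\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:value}]
(i) Every admissible profile is at least $\Phi$, and $\Phi$ is admissible when $b\ge K$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.

(ii) Take $\rho_u=3q^{1/6}\Phi_u$, which satisfies \eqref{A1}. By Theorem~\ref{thm:upper}, it suffices to check \eqref{A2} for an eligible pair $(v,t)$. All budgets in $B$ are then at least $\rho_v/2$, so \eqref{eq:phi} gives $(\rho_v/t)^2W_t(C)\ge\varphi(x_C)/3$. By \eqref{eq:mass},
\[
\sum_Cx_C\ge(9q^{1/3}-1)K\ge8q^{1/3}K .
\]
Call $C$ \emph{small} if $x_C<q^{-2/3}$. If $t\le q$, no component is small, since $x_C\ge9q^{1/3}/t$. If $t>q$, then $q=\sqrt d$, because $t<K$. As $B$ is connected, every component has a neighbour in $S$, so there are at most $d|S|\le q^2K/t\le qK$ components. In both cases the small components have $\sum x_C\le q^{1/3}K$.

The other components have $\sum x_C\ge7q^{1/3}K$, and each has $\varphi(x_C)\ge q^{-1/3}x_C$. The left side of \eqref{A2} is therefore at least $7K/3$.

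(iii) On this star $\Phi_v=1$ for every $v$, so $\Gamma_G=m$ when $b=\infty$. When $b=1$, Corollary~\ref{cor:star} gives $\Gamma_G=\Theta(mK^{1/6})$. Apply Theorem~\ref{thm:minimax}.
\end{IEEEproof}

\end{document}
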